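\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{question}{Question}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newcommand{\M}{\mathcal{M}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{The Student t-process at real times is a scale mixture of Student t-distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider the L\'evy process whose law at time $1$ is the Student t-distribution with $f>0$ degrees of freedom. Cufaro Petroni conjectured that its law at any time $c>0$ is a mixture of Student t-distributions over the degrees of freedom. We show that for $f\ne1$ this fails at every non-integer time, but that the law is always a \emph{scale} mixture of a single Student t-distribution. Our main result is that $cf$ degrees of freedom suffice for every $f$ if and only if $c=1$ or $c\ge2$. This extends a representation of Ruben from integer to real times. We also prove that the least possible number of degrees of freedom is $\max\{f,1+c(f-1)\}$ whenever $c\ge4$, or $c$ is an integer, or $f\le3$. The mixing laws do not depend on the dimension, and the representation for $c\ge2$ carries over to generalized hyperbolic L\'evy processes with non-zero index.
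\end{abstract}

\section{Introduction}

The Student t-density on $\mathbb R^d$ with $f=2\nu>0$ degrees of freedom is
\[
f_\nu(\mathbf x)=\frac{\Gamma(\nu+d/2)}{\pi^{d/2}\Gamma(\nu)}\,(1+|\mathbf x|^2)^{-\nu-d/2}.
\]
In every dimension its characteristic function is $k_\nu(|\mathbf u|)$, where
\[
k_\nu(u)=\frac{2^{1-\nu}}{\Gamma(\nu)}u^\nu K_\nu(u)=\int_0^\infty e^{-tu^2}h_\nu(t)\,dt .
\]
Here $K_\nu$ is the Macdonald function, and $h_\nu$ is the density of $1/(4\gamma_\nu)$, with $\gamma_\nu$ a Gamma variable of shape $\nu$. By Grosswald's theorem \cite{Grosswald}, $h_\nu$ and $f_\nu$ are infinitely divisible. The Student t-process is the L\'evy process whose density $f_\nu^{*c}$ at time $c$ has Fourier transform $k_\nu(|\mathbf u|)^c$.

This process and its generalized hyperbolic relatives are used in physics and finance \cite{Cufaro,EK,HL}, although their transition densities are in general not explicit. Numerical work relies on Fourier inversion, see for instance \cite{MMU}. Positive representations by Student t-densities are known at integer times. For odd $f$, Berg and Vignat \cite{BV1,BV2} proved that the average of $N$ steps is a finite mixture of Student t-variables, with degrees of freedom ranging from $f$ to $1+N(f-1)$. Ruben \cite{Ruben} showed that a sum of two independent Student t-variables is a scale mixture of the Student t-distribution with the sum of their degrees of freedom; see also \cite{BV3}. In this paper we determine what remains of these results at real times.

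\section{Three questions raised by Cufaro Petroni's conjecture}

Of the three conjectures from \cite{Cufaro} examined in \cite{BV2}, one was left open there. It states that for all $\nu,c>0$ there is a probability $Q$ such that
\begin{equation}\label{conj}
f_\nu^{*c}(\mathbf x)=\int_{[\nu,\infty)}c^{-d}f_\mu(\mathbf x/c)\,Q(d\mu).
\end{equation}
Berg and Vignat excluded, for non-integer $c$, the special case where $2\nu\ge3$ is odd and $Q$ is carried by the half-integers. We give the conjecture more room.

\begin{question}
Is $f_\nu^{*c}$ a mixture of the densities $r^{-d}f_\mu(\mathbf x/r)$, with $\mu$ arbitrary and $r$ bounded?
\end{question}

The alternative is to fix the degrees of freedom and to free the scale:
\begin{equation}\label{mix}
f_\nu^{*c}(\mathbf x)=\int r^{-d}f_\theta(\mathbf x/r)\,P(dr).
\end{equation}
By Ruben's result this holds with $\theta=c\nu$ when $c$ is an integer.

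\begin{question}
For which real $c$ does (\ref{mix}) hold with $\theta=c\nu$ for all $\nu$?
\end{question}

\begin{question}
Does (\ref{mix}) always hold for some $\theta$, and which is the least one?
\end{question}

Let $\M_\theta$ be the cone of finite functions $\int_{(0,\infty)}k_\theta(ru)P(dr)$, $u>0$, where $P$ is a positive measure. Whatever the dimension, (\ref{mix}) means that $k_\nu^c\in\M_\theta$, and $P$ is then a probability. We call a continuous function $g$ the \emph{profile} of
\[
\varphi(u)=\int_0^\infty e^{-u^2/4s}g(s)\,\frac{ds}{s}.
\]
The profile of $k_\theta(ru)$ is $(r^2s)^\theta e^{-r^2s}/\Gamma(\theta)$. By Bernstein's theorem, $\varphi\in\M_\theta$ if and only if $s^{-\theta}g(s)$ is completely monotone. In particular $\M_\theta$ increases with $\theta$. We put
\[
\theta^*(\nu,c)=\inf\{\theta:k_\nu^c\in\M_\theta\},\qquad
\kappa=\nu-\tfrac12,\qquad \theta_c=\tfrac12+c\kappa .
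\]

We use the following classical facts \cite{Watson}, \cite[Chapter 10]{DLMF}. The function $K_\nu$ has no zeros in $|\arg u|\le\pi/2$, and none in $|\arg u|<\pi$ if $\nu\le3/2$. For $|\arg u|\le\pi$ we have $k_\nu(u)\sim C_\nu u^\kappa e^{-u}$ at infinity. Moreover
\begin{align}
k_\nu(u)&=\frac{e^{-u}}{\Gamma(2\nu)}\int_0^\infty e^{-y}y^\kappa(y+2u)^\kappa dy,\qquad|\arg u|<\pi,\label{int}\\
K_\nu(ue^{m\pi i})&=e^{-m\nu\pi i}K_\nu(u)-\pi i\,\frac{\sin m\nu\pi}{\sin\nu\pi}\,I_\nu(u),\qquad m\in\mathbb Z,\label{cont}\\
K_\nu(z)K_\nu(z')&=\frac12\int_0^\infty\exp\Big(-\frac t2-\frac{z^2+z'^2}{2t}\Big)K_\nu\Big(\frac{zz'}t\Big)\frac{dt}t .\label{mac}
\end{align}
Macdonald's formula (\ref{mac}) will be used for $z,z'>0$, and in the limit $z'=\bar z$, $\arg z\uparrow\pi/2$. Since $k_\theta\le1$ on $(0,\infty)$, formula (\ref{int}) gives
\begin{equation}\label{bound}
|k_\theta(ru)|\le\max(1,r)^\theta e^{|u|-r\Re u},\qquad\theta\ge\tfrac12,\quad|\arg u|<\pi .
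\end{equation}
Finally, as $\nu\to\infty$, locally uniformly in $z\in\mathbb C$,
\begin{equation}\label{airy}
\nu^{1/3}H^{(1)}_\nu(\nu+\nu^{1/3}z)\to2^{4/3}e^{-\pi i/3}\operatorname{Ai}(2^{1/3}e^{-\pi i/3}z).
\end{equation}

\section{First question: mixtures with a bounded scale}

\begin{thm}\label{t1}
Let $\nu>0$, $\nu\ne\frac12$, and let $c>0$ be a non-integer. There is no probability $Q$ on a set $(0,\infty)\times(0,A]$, $A<\infty$, such that
\[
f_\nu^{*c}(\mathbf x)=\int r^{-d}f_\mu(\mathbf x/r)\,Q(d\mu,dr).
\]
In particular (\ref{conj}) is false for these $\nu$ and $c$.
\end{thm}

\begin{proof}
We follow the idea of \cite[Th.~3]{BV2}, but work on the Riemann surface of the logarithm. For $\Re z\ge0$ and every $\mu>0$, formula (\ref{int}) gives $|k_\mu(z)|\le e^{|z|}$. Hence, by (\ref{cont}),
\[
|k_\mu(ze^{m\pi i})|\le e^{|z|}\Big(1+\frac{2\pi|m|\,|z/2|^{2\mu}}{\Gamma(\mu)\Gamma(\mu+1)}\Big),
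\]
which is bounded uniformly in $\mu$ when $z$ and $m$ are bounded. If $Q$ exists, $F(u)=\int k_\mu(ru)Q(d\mu,dr)$ is therefore holomorphic on the whole surface, and $k_\nu F'=ck_\nu'F$ there.

Now $k_\nu$ has a zero on the surface. If $\kappa$ is a positive integer, then $e^uk_\nu(u)$ is a polynomial of degree $\kappa$. Otherwise $\cos\pi\nu\ne0$, and (\ref{cont}) gives
\begin{align*}
K_\nu(xe^{3\pi i/2})&=2\cos(\pi\nu)K_\nu(ix)-K_\nu(-ix)\\
&=\sqrt{\frac\pi{2x}}\Big(2\cos(\pi\nu)e^{-i(x+\pi/4)}-e^{i(x+\pi/4)}+o(1)\Big)
\end{align*}
as $\Re x\to+\infty$ in any horizontal strip. Rouch\'e's theorem then provides zeros. They are simple by Bessel's equation. At such a zero $F'/F$ has residue $c$, so $c$ is an integer.
\end{proof}

\section{Second question: Ruben's representation at real times}

\begin{thm}\label{t2}
(i) For all $\nu>0$ and all real $c\ge2$, (\ref{mix}) holds with $\theta=c\nu$.

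(ii) If $0<c<2$ and $c\ne1$, then $\liminf_{\nu\to\infty}\theta^*(\nu,c)/\nu\ge2$.

Consequently Ruben's representation holds for all $\nu$ if and only if $c\in\{1\}\cup[2,\infty)$.
\end{thm}

This set, an isolated point and a half-line, recalls Gindikin's set for the convolution powers of Wishart laws \cite{Gindikin}.

The proof uses the modulus and phase of the Bessel functions,
\[
-Y_\nu(x)+iJ_\nu(x)=M_\nu(x)e^{i\phi_\nu(x)},\qquad x>0,\quad\phi_\nu(0+)=0 .
\]
They satisfy $K_\nu(-ix)=\frac\pi2e^{i\pi\nu/2}M_\nu e^{i\phi_\nu}$, and $\phi_\nu(x)=x-\pi\kappa/2+o(1)$ at infinity. A dot denotes $x\,d/dx$. Omitting the index, we put
\[
n=\dot\phi=\frac2{\pi M^2},\qquad p=-\frac{\dot M}M,\qquad b=-\dot p,\qquad\tau=\frac b{\dot n},\qquad\zeta=-p+in .
\]
Bessel's equation reads $\dot\zeta+\zeta^2+x^2-\nu^2=0$. Therefore
\begin{equation}\label{ric}
\dot n=2pn,\qquad b=\nu^2-x^2+n^2-p^2,\qquad\ddot\zeta=-2\zeta\dot\zeta-2x^2 .
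\end{equation}
A subscript $*$ denotes the value at the turning point $x=\nu$.

\begin{proof}[Proof of (i)]
The lemmas quoted are proved in Section \ref{lemmas}. For $\nu\le3/2$ the result is contained in Lemma \ref{small}. Let $\nu>3/2$. By Lemma \ref{prod} we may assume $2\le c\le3$. Put $\theta=c\nu$ and $\varepsilon=c-2\in[0,1]$. We write the mixing density as a sine integral, and then show that its amplitude decreases.

\emph{The sine integral.} By Lemma \ref{crit} it suffices to prove $\rho(r)\ge0$ for $r>c$. Here $\psi=c(c-1)u^{-1}(uw)'k_\nu^c$, so $\rho(r)$ is a positive multiple of
\[
\frac1i\int_{\Re u=1}I_\theta(ru)K_\theta(cu)S(u)\frac{du}u,\qquad S(u)=u(uw)'\,\frac{K_\nu(u)^c}{K_\theta(cu)} .
\]
In $\Re u\ge0$ we have $S(u)=O(u^2)$ at $0$ and $S(u)=O(|u|^{(3-c)/2})$ at infinity. The same integral with the kernel $K_\theta(ru)I_\theta(cu)$ vanishes, as we see by closing the contour to the right. We subtract it and move the line to the imaginary axis. At $u=\pm ix$ the difference of the two kernels is the kernel of Weber's transform,
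\[
\tfrac\pi2M_\theta(cx)M_\theta(rx)\sin\Phi,\qquad\Phi(x)=\phi_\theta(rx)-\phi_\theta(cx).
\]
At $u=-ix$ we have $u(uw)'=-\dot\zeta$, where functions without an index refer to $\nu$. Thus $\rho(r)$ is a positive multiple of
\begin{equation}\label{sine}
\int_0^\infty E(x)M_\theta(rx)\sin\Phi\,\frac{dx}x=\int_0^\infty EV\sin\Phi\,d\Phi,
\end{equation}
where
\[
E=M^c\Im(\dot\zeta e^{i\Delta}),\qquad\Delta=c\phi_\nu(x)-\phi_\theta(cx),\qquad V=\frac{M_\theta(rx)}{n_\theta(rx)-n_\theta(cx)} .
\]
The change of variable is allowed because $n_\theta$ increases, so that $\Phi$ increases from $0$ to $\infty$.

Write $\hat n=n_\theta(cx)$ and $\hat p=p_\theta(cx)$. By Lemma \ref{ray}, $\dot\Delta=cn-\hat n\ge0$, so $\Delta$ increases from $0$ to $(c-1)\pi/4\le\pi/2$. Since $\dot\zeta=b+i\dot n$ with $b,\dot n>0$ by Lemma \ref{one}(a), we get $E>0$. If $EV$ is nonincreasing, each period of the sine makes a nonnegative contribution to (\ref{sine}), and (i) follows.

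\emph{The decay of $E$.} Let $Z=\dot\zeta e^{i\Delta}$ and $m=\hat n-\varepsilon n$. By (\ref{ric}),
\[
-M^{-c}\dot E=\varepsilon p\Im Z+m\Re Z+2x^2\sin\Delta,\qquad
\Re Z=\tau\Im Z-\frac{|\dot\zeta|^2}{\dot n}\sin\Delta .
\]
We have $m\le2n$, and $|\dot\zeta|^2/\dot n\le x^2/n$ by Lemma \ref{one}(c). The total coefficient of $\sin\Delta$ is therefore nonnegative, and
\[
-\dot E/E\ge A:=\varepsilon p+(\hat n-\varepsilon n)\tau .
\]
On the other hand $\dot V/V$ is the quantity $T$ of Lemma \ref{two}, for the index $\theta$ and the points $cx<rx$. It remains to show that $A\ge T$.

\emph{The range $x\ge\nu$.} Here $0\le m\le2n$ and $\hat p/\hat n\le p/n$ by Lemma \ref{ray}, and $\tau\ge(p-1)/n$ by Lemma \ref{one}(d). With Lemma \ref{two} we obtain
\begin{equation}\label{outer}
A\ge\frac{\hat np}n-\frac mn\ge\hat p-2\ge T .
\end{equation}

\emph{The range $x\le\nu$.} Here $p\ge p_*$, $n\le n_*$ and $\tau_*\le\tau\le p/n$ by Lemma \ref{one}(a),(c),(e). In particular $A=\hat n\tau+\varepsilon(p-n\tau)\ge0$. Put $y=\hat n/\hat n_*\le1$. If $m\le0$, then
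\[
A\ge\hat np/n\ge y\,\hat n_*p_*/n_*\ge y\hat p_* .
\]
If $m\ge0$, then (\ref{outer}) at $x=\nu$ gives
\[
A\ge\hat n\tau_*+\varepsilon(p_*-n_*\tau_*)\ge yA_*\ge y(\hat p_*-2).
\]
In both cases $A\ge y(\hat p_*-2)_+$. The turning point for the index $\theta$ is $cx=c\nu$, so this is at least $T$ by Lemma \ref{two}.
\end{proof}

\begin{proof}[Proof of (ii)]
Suppose that (\ref{mix}) holds with $\theta=(2-4\eta)\nu$ along a sequence $\nu\to\infty$, where $0<\eta<1/4$ is fixed. Below, $C$ denotes constants depending only on $c$ and $\eta$.

Let $S_c$ have density $h_\nu^{*c}$, and let $R$ have law $P$ and be independent of $\gamma_\theta$. Then $S_c$ has the law of $R^2/(4\gamma_\theta)$. For $j=\lceil(1-\eta)\nu\rceil$ we have $\mathbb ES_c^j\le\mathbb ES_2^j\le2^j\,\mathbb ES_1^j$. Hence, for large $\nu$,
\[
\mathbb ER^{2j}\le2^j\prod_{i=1}^j\frac{\theta-i}{\nu-i}\le e^{C\nu}.
\]
Fix $L>1$, put $F(u)=\int_{(0,L]}k_\theta(ru)P(dr)$, and write $u=-i(\nu+\nu^{1/3}z)$ with $|z|<3$. Since $2j-\theta\ge2\eta\nu$, the bound (\ref{bound}) gives for $\nu\ge\nu_0(L)$
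\[
|F|\le e^{C\nu}\ \text{ on the disc},\qquad|k_\nu^c-F|\le e^{C\nu}L^{-2\eta\nu}\ \text{ on its half }\Im z>0 .
\]
The limit in (\ref{airy}) has exactly one zero $z_1$ in the closed disc. It is simple and lies in the open lower half. Thus $k_\nu$ has exactly one zero in the disc, and this zero tends to $z_1$. By (\ref{airy}) and Stirling's formula, $|k_\nu|\le e^{C\nu}$ on the disc and $|k_\nu|\ge e^{-C\nu}$ at $z=i$.

Continue $k_\nu^c-F$ from $z=i$ once around $z_1$, along a fixed chain of small discs. It returns as $e^{2\pi ic}k_\nu^c-F$. By the three circles theorem, applied along the chain, this function is bounded at $z=i$ by $e^{C\nu}L^{-\omega\nu}$, where $0<\omega\le2\eta$ does not depend on $L$ or $\nu$. Subtracting the two estimates at $z=i$ gives
\[
|e^{2\pi ic}-1|\le e^{C\nu}L^{-\omega\nu}.
\]
For $L$ large and $\nu\to\infty$ this is a contradiction.
\end{proof}

The generalized inverse Gaussian law $\mathrm{GIG}(\lambda,\delta,\gamma)$ has density proportional to $t^{\lambda-1}\exp(-\delta^2/2t-\gamma^2t/2)$ on $t>0$. The generalized hyperbolic laws are the corresponding normal variance--mean mixtures.

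\begin{cor}
Let $\lambda\ne0$ and $\delta,\gamma>0$. If $c\ge2$, or if $c\ge1$ and $|\lambda|\le3/2$, then $\mathrm{GIG}(\lambda,\delta,\gamma)^{*c}$ is a mixture over $r$ of the laws $\mathrm{GIG}(c\lambda,r\delta,\gamma)$. The same holds for generalized hyperbolic laws in any dimension, the other parameters being unchanged.
\end{cor}

\begin{proof}
The Laplace transform at $s$ is proportional to $u^{-\lambda-|\lambda|}k_{|\lambda|}(\delta u)$, where $u=\sqrt{\gamma^2+2s}$. Raise it to the power $c$ and apply Theorem \ref{t2} or Lemma \ref{small}. Subordination gives the last statement.
\end{proof}

For example, the hyperbolic L\'evy motion of \cite{EK}, where $\lambda=1$, is covered at all times $c\ge1$.

\section{Third question: the least number of degrees of freedom}

\begin{thm}\label{t3}
For all $\nu,c>0$,
\[
\max(\nu,\theta_c)\le\theta^*(\nu,c)<\infty,
\]
and the measure $P$ in (\ref{mix}) is carried by $[c,\infty)$. If $c\ge4$, or $c$ is an integer, or $\nu\le3/2$, then (\ref{mix}) holds if and only if
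\[
2\theta\ge\max\{f,\ 1+c(f-1)\}.
\]
In the remaining cases, $\theta^*<\theta_c+1$ if $2<c<4$, and $\theta^*\le2\nu^2+5\nu$ if $c<2$.
\end{thm}

The numbers $f$ and $1+c(f-1)$ continue to real parameters the two ends of the finite expansion of Berg and Vignat. By Theorem \ref{t2}(ii), the exact formula fails at each non-integer $c<2$ when $\nu$ is large.

\begin{proof}
Assume (\ref{mix}). By \cite[Th.~2]{BV2}, $f_\nu^{*c}$ has finite moments of all positive orders less than $2\nu$. The moment of order $2\theta$ of $f_\theta$ is infinite, so $\theta\ge\nu$. Since $k_\nu(u)^c\sim C_\nu^cu^{c\kappa}e^{-cu}$, the measure $P$ cannot charge $(0,c)$. Then $k_\nu(u)^c\le k_\theta(cu)$, and $u\to\infty$ gives $\theta\ge\theta_c$.

For the upper bounds, the case $\nu\le3/2$ is Lemma \ref{small}. Let $\nu>3/2$. By Lemma \ref{prod}, multiplication by $k_\nu$ raises the index $\theta$ by at most $\kappa$. This settles integer $c$. With Lemma \ref{short} it settles $c<2$. For $c\ge2$ write $c=c'+N$, with $2\le c'<3$ and $N$ an integer. Theorem \ref{t2} then gives
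\begin{equation}\label{excess}
\theta^*\le c'\nu+N\kappa=\theta_c+\tfrac12(c'-1)<\theta_c+1 .
\end{equation}

For $c\ge4$ we remove the excess by passing from $c-2$ to $c$ through a differential identity. This is in the spirit of the induction of FitzGerald and Horn for Hadamard powers \cite{FH}. By (\ref{profile}), the profile of $k_\nu^2$ is a positive multiple of $s^{\theta_2}e^{-4s}G(s)$, where
\[
G(s)=\int_0^\infty e^{-4y^2}(1+y^2/s)^\kappa dy .
\]
The function $(1+y^2/s)^a$ is completely monotone in $s$ for $a\ge0$. As $\kappa>1$, so is $-s^2G'(s)$. By Lemma \ref{crit}(a), this implies $w'k_\nu^2\in\M_{\theta_2-2}$, where $\theta_2-2>\frac12$. By (\ref{excess}), $k_\nu^{c-2}\in\M_{\theta_{c-2}+2}$. Lemma \ref{prod} now gives
\[
(B_{\theta_c}-c^2)k_\nu^c=c(c-1)\,w'k_\nu^2\cdot k_\nu^{c-2}\in\M_{\theta_c},
\]
and $k_\nu^c\in\M_{\theta_c}$ by Lemma \ref{crit}(b).
\end{proof}

In Cufaro Petroni's case $f=3$, the representation for $0<c<1$ is elementary:
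\[
f_{3/2}^{*c}(\mathbf x)=\frac c{\Gamma(1-c)}\int_c^\infty r^{-d}f_{3/2}(\mathbf x/r)\,\frac{e^{c-r}}{r^2(r-c)^c}\,dr .
\]
To check it, apply $-u^{-1}d/du$ to both Fourier transforms, using $k_{3/2}(u)=(1+u)e^{-u}$.

\section{Lemmas for the proof of Theorems \ref{t2} and \ref{t3}}\label{lemmas}

The first part of the next lemma saves one degree of freedom in Ruben's result. The second part is known from Vol'kovich's generalized convolution, cf.\ \cite{Volkovich}.

\begin{lem}\label{prod}
If $\nu,\mu\ge\frac12$, then $\M_\nu\M_\mu\subset\M_{\nu+\mu-1/2}$. If $0<\nu\le\frac12$, then $\M_\nu\M_\nu\subset\M_\nu$.
\end{lem}

\begin{proof}
It suffices to consider $k_\nu(a_1u)k_\mu(a_2u)$. The profile of a product is
\[
g(s)=\int_0^1g_1\Big(\frac sv\Big)g_2\Big(\frac s{1-v}\Big)\frac{dv}{v(1-v)} .
\]
Substitute $(1-v)/v=(a_2/a_1)e^\xi$ and then $y=\sinh(\xi/2)$. We find
\begin{equation}\label{profile}
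g(s)=Cs^{\nu+\mu-1/2}e^{-(a_1+a_2)^2s}\,\sqrt s\int_0^\infty e^{-4a_1a_2sy^2}\Lambda(y)\,dy,
\end{equation}
where $C>0$ and
\[
\Lambda=\frac{F(\xi)+F(-\xi)}{\cosh(\xi/2)},\qquad F(\xi)=e^{-\mu\xi}(a_1+a_2e^\xi)^{\nu+\mu}.
\]
Put $\alpha=a_1/(a_1+a_2e^\xi)$, $\beta=1-\alpha$ and $\kappa'=\mu-\frac12$. Then
\[
F''/F=\tfrac14+(\kappa\beta-\kappa'\alpha)^2+\kappa\beta^2+\kappa'\alpha^2\ge\tfrac14 .
\]
So $\cosh^2(\xi/2)\,d\Lambda/d\xi$ is nondecreasing. It vanishes at $0$, and hence $\Lambda$ is nondecreasing for $y\ge0$. Since $\sqrt s\int_{y_0}^\infty e^{-sy^2}dy$ is completely monotone for each $y_0\ge0$, the first assertion follows.

For the second assertion, (\ref{mac}) gives
\[
K_\nu(a_1u)K_\nu(a_2u)=\frac12\int_0^\infty e^{-u^2/4s}\Big[e^{-(a_1^2+a_2^2)s}s^\nu K_\nu(2a_1a_2s)\Big]\frac{ds}{s^{\nu+1}} .
\]
By (\ref{int}) the bracket is a positive mixture of functions $e^{-r^2s}$. Each of them contributes $(2r/u)^\nu K_\nu(ru)$. It remains to multiply by $u^{2\nu}$.
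\end{proof}

Put $w=-k_\nu'/k_\nu$ and
\[
B_\theta=\frac{d^2}{du^2}-\frac{2\theta-1}u\frac d{du},\qquad\text{so that}\quad B_\theta k_\theta(ru)=r^2k_\theta(ru).
\]
Part (c) below is a case of Meijer's inversion formula \cite{Meijer}.

\begin{lem}\label{crit}
Let $\theta\ge\max(\nu,\theta_c)$ and $\psi=(B_\theta-c^2)k_\nu^c$.

(a) We have $\psi=[c(c-1)w'+2c(\theta-\theta_c)w/u]\,k_\nu^c$. If the profile of $k_\nu^c$ is written $s^\theta e^{-c^2s}G(s)$, then the profile of $\psi$ is $-s^\theta e^{-c^2s}G'(s)$.

(b) If $\psi\in\M_\theta$ with measure $\Pi$, then $k_\nu^c\in\M_\theta$, and its measure satisfies $(r^2-c^2)P(dr)=\Pi(dr)$.

(c) We have $\psi(u)=\int_c^\infty k_\theta(ru)\rho(r)\,dr$, where for any $\delta>0$
\[
\rho(r)=\frac{2^{\theta-1}\Gamma(\theta)}{\pi i}\int_{\Re u=\delta}(ru)^{1-\theta}I_\theta(ru)\psi(u)\,du .
\]
\end{lem}

\begin{proof}
(a) The first formula follows from the Riccati equation $w'=w^2+2\kappa w/u-1$. The Fourier transform of $h_\nu^{*c}$ decays faster than any power, so $h_\nu^{*c}$ is smooth on $\mathbb R$ with bounded derivatives. The profile of $k_\nu^c$ is $th_\nu^{*c}(t)$ at $t=1/(4s)$. The function $e^{-u^2/4s}s^{\theta-1}$ is annihilated by $B_\theta-\partial_s$, and an integration by parts gives the second formula.

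(b) The decay of $\psi$ at infinity shows that $\Pi$ is carried by $[c,\infty)$. Hence
\[
-G'(s)=\frac1{\Gamma(\theta)}\int r^{2\theta}e^{-(r^2-c^2)s}\Pi(dr)
\]
is completely monotone. As $G\ge0$, so is $G$. The relation between $P$ and $\Pi$ follows by differentiating $G$.

(c) We have $w=1+O(1/u)$ and $w'=O(u^{-2})$ at infinity. Thus $u^{1/2-\theta}e^{cu}\psi(u)=O(|u|^{-a})$ in $\Re u\ge\delta$, for some $a>1$. The integral therefore converges absolutely and does not depend on $\delta$. For $z>\Re u$,
\[
\int_c^\infty K_\theta(rz)I_\theta(ru)\,r\,dr=\frac{cuK_\theta(cz)I_\theta'(cu)-czK_\theta'(cz)I_\theta(cu)}{z^2-u^2},
\]
and the numerator equals $1$ at $u=z$. Apply Fubini's theorem to $\int_c^\infty k_\theta(rz)\rho(r)dr$ and close the contour to the right. The pole at $u=z$ yields $\psi(z)$.
\end{proof}

\begin{lem}\label{small}
If $0<\nu\le3/2$, $c>0$ and $\theta=\max(\nu,\theta_c)$, then $k_\nu^c\in\M_\theta$. For $c<2$, the density of $P$ on $(c,\infty)$ is
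\begin{equation}\label{dens}
\frac{2^\theta\Gamma(\theta)}{\pi^2}\int_0^\infty(rv)^{1-\theta}K_\theta(rv)\,\Re\big\{e^{-i\pi\theta}\big[k_\nu(v)^c-k_\nu(ve^{i\pi})^c\big]\big\}\,dv .
\end{equation}
\end{lem}

\begin{proof}
By Lemma \ref{prod}, the case $c\ge2$ reduces to $1\le c<2$. So let $c<2$, and note that $\theta-\nu=((c-1)\kappa)_+<1$. For $r>c$,
\[
\rho(r)=\frac{2^\theta\Gamma(\theta)}\pi\Im\int_\delta^{\delta+i\infty}(ru)^{1-\theta}I_\theta(ru)\psi(u)\,du .
\]
Split the integral by means of $\pi iI_\theta(z)=K_\theta(ze^{-i\pi})-e^{i\pi\theta}K_\theta(z)$. Since $k_\nu$ has no zeros in $|\arg u|<\pi$, we may bend the first path to the direction $3\pi/4$ and the second to the positive axis. Both integrands then decay exponentially.

The operator $B_\theta$ is symmetric with respect to $u^{1-2\theta}du$. Two integrations by parts therefore replace $\psi$ by $(r^2-c^2)k_\nu^c$. The boundary terms at $\delta$ have a real sum and do not contribute.

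Next let both paths begin with the arc from $\delta$ to $i\delta$, which contributes $O(\delta^2)$ in total. Push the rest of the first path onto $\arg u=\pi$ and put $u=ve^{i\pi}$. Conjugate the rest of the second integral. This gives expression (\ref{dens}) for $\rho(r)/(r^2-c^2)$, with the real part outside the integral and a path starting at $-i\delta$. By (\ref{cont}) the bracket is $O(|v|^{2\nu})$ at $0$. As $\theta<\nu+1$, we can let $\delta\to0$.

By (\ref{cont}) again, $k_\nu(ve^{i\pi})=k_\nu(v)(1+Le^{i\pi\kappa})$, where $L=\pi I_\nu(v)/K_\nu(v)>0$. The real part in (\ref{dens}) is thus
\[
ck_\nu(v)^c\int_0^L|1+ye^{i\pi\kappa}|^{c-1}\sin\big(\pi(\theta-\nu)-(c-1)\alpha(y)\big)\,dy,
\]
where $\alpha(y)=\arg(1+ye^{i\pi\kappa})$ lies between $0$ and $\pi\kappa$. The argument of the sine belongs to $[0,\pi|(c-1)\kappa|]\subset[0,\pi]$. Hence $\rho\ge0$, and Lemma \ref{crit} concludes the proof.
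\end{proof}

The next three lemmas concern the modulus $M_\nu$. They belong to the circle of ideas around Nicholson's formula \cite[\S13.73]{Watson}; see also \cite{Hartman}.

\begin{lem}\label{ray}
Let $\nu>0$ and $c\ge1$. Then $n_{c\nu}(cx)\le cn_\nu(x)$ for all $x>0$. For $x\ge\nu$,
\[
n_{c\nu}(cx)\ge n_\nu(x),\qquad\frac{p_{c\nu}(cx)}{n_{c\nu}(cx)}\le\frac{p_\nu(x)}{n_\nu(x)} .
\]
Moreover $n_*\le\sqrt3\,p_*$.
\end{lem}

\begin{proof}
With $v=2x\sinh t$ and $y=2\nu t$, Nicholson's formula gives
\[
\frac1n=\frac4\pi\int_0^\infty K_0(v)\cosh y\,dt,\qquad\frac pn=\frac2\pi\int_0^\infty vK_1(v)\cosh y\,dt .
\]
The first inequality follows on replacing $t$ by $t/c$, because $c\sinh(t/c)\le\sinh t$.

Let $x\ge\nu$, so that $\sigma=v-y\ge0$. We apply $x\partial_x+\nu\partial_\nu$ to the two integrals. The first integrand becomes $yK_0(v)\sinh y-vK_1(v)\cosh y\le0$, which proves the second inequality.

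Since $\sqrt ve^vK_0(v)$ increases, we have $vK_1\le(v+\frac12)K_0$. The second integral therefore becomes
\[
\int_0^\infty\big(yvK_1\sinh y-v^2K_0\cosh y\big)dt\le-\int_0^\infty\Big(\sigma-\frac y{2v}\Big)Ue^{-\sigma}dt,
\]
where $U=\frac12ve^vK_0(v)(1-e^{-2y})$ satisfies $U'/U\ge\frac12\coth t$. Put $q=\tanh(t/2)$. Then
\[
\frac yv\le\frac t{\sinh t}=(1-q^2)\frac{\operatorname{artanh}q}q\le1-\tfrac23q^2 .
\]
The last inequality says that $\sinh t-t\ge\frac23q(\cosh t-1)$. Together with $q\le\tanh t$, it gives $\sigma\ge\frac23q\sigma'$. Integrating by parts,
\[
\int_0^\infty\sigma Ue^{-\sigma}dt\ge\frac23\int_0^\infty(qU)'e^{-\sigma}dt\ge\int_0^\infty\Big(\frac12-\frac{q^2}6\Big)Ue^{-\sigma}dt\ge\int_0^\infty\frac y{2v}Ue^{-\sigma}dt .
\]
This proves the third inequality. In particular $p_*/n_*$ is nonincreasing in $\nu$. By (\ref{airy}), $\arg\zeta_*\to2\pi/3$, so its limit is $1/\sqrt3$.
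\end{proof}

\begin{lem}\label{one}
Let $\nu>3/2$ and $D=2pn^2/x^2=d(n^2)/d(x^2)$.
\begin{enumerate}
\item[(a)] $\frac12<p<\nu$ and $b>0$.
\item[(b)] $b\le4p^2-2p$. The functions $D$ and $(2p-1)n^2$ are nondecreasing.
\item[(c)] $|\dot\zeta|^2\le2px^2$, and $\tau$ is nonincreasing.
\item[(d)] For $x\ge\nu$ we have $\tau\ge(p-1)/n$ and $D>0.58$.
\item[(e)] For $x\le\nu$ we have $\tau\le p/n$, the function $pn$ is nondecreasing, and $p^2n\le\frac{11}4p_*^2n_*$.
\end{enumerate}
\end{lem}

\begin{proof}
Formula (\ref{mac}) with $z=ix$, $z'=-ix$, combined with (\ref{int}), gives
\[
\frac1n=\frac1{\sqrt\pi}\int_0^\infty t^{-1/2}e^{-x^2t}\ell(t)\,dt,\qquad\ell(t)=\int_0^\infty\frac{e^{-y}y^\kappa}{\Gamma(\kappa+1)}(1+ty)^\kappa dy .
\]
Thus $x/n$ is a mixture of functions $(1+a/x^2)^\kappa$, which are decreasing and strictly log-convex in $\log x$. As $p(0+)=\nu$, this proves (a).

Put $W(t)=x^2t-\log\ell(t)$ and $\mu_j=\int_0^\infty t^{j-1/2}e^{-W(t)}dt$. Differentiation gives
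\begin{equation}\label{mom}
p=x^2\frac{\mu_1}{\mu_0},\qquad b+2p=2p^2\Big(\frac{\mu_0\mu_2}{\mu_1^2}-1\Big),\qquad D=\frac{2\pi\mu_1}{\mu_0^3}.
\end{equation}
The function $\ell(t)=(\pi t)^{-1/2}e^{1/2t}K_\nu(1/2t)$ satisfies $t^2\ell''+(1+2t)\ell'=(\nu^2-\frac14)\ell$. The ratios $v_1=\ell'/\ell$ and $v_2=\ell''/\ell'$ are positive because $\kappa>1$, and
\[
t^2(v_j'+v_j^2)+(1+2jt)v_j\quad\text{is constant for }j=1,2 .
\]
Differentiating, we see that $v_j'(0)<0$, and that $v_j''<0$ wherever $v_j'=0$. So both ratios decrease, and $W$ is convex. For $x\ge\nu$, the function
\[
W'(t)/t^2=(x^2-\nu^2+\tfrac14)/t^2+2v_1/t+v_1v_2
\]
decreases, so that $W$ is a concave function of $t^3$.

We use a classical moment inequality, cf.\ \cite{KPB}. Let $L(0)=1$, and put $m(a)=\Gamma(a)^{-1}\int_0^\infty y^{a-1}L(y)dy$, with $m(0)=1$ by continuity. If $L$ is log-concave, or log-convex, then so is $m$. Indeed, for $0<a_1<a_2<a_3$, choose $Ae^{-By}$ with the same values of $m$ as $L$ at $a_1$ and $a_2$. Unless it vanishes, $L-Ae^{-By}$ changes sign exactly twice. It suffices to integrate it against the function $y^{a_3-1}+\alpha y^{a_2-1}+\beta y^{a_1-1}$ that changes sign at the same two points.

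With $L=e^{-W}$ we get $\mu_0\mu_2\le3\mu_1^2$, that is $h:=4p^2-2p-b\ge0$. The dot derivatives of $D$ and $(2p-1)n^2$ are $Dh/p$ and $2n^2h$. This proves (b).

For $x\ge\nu$ take $L(y)=e^{-W(y^{1/3})}$. Then $\mu_j=\frac13\Gamma(a)m(a)$ with $a=(2j+1)/6$. Log-convexity of $m$ yields
\[
\frac{\mu_0\mu_2}{\mu_1^2}\ge\frac{\Gamma(1/6)\Gamma(5/6)}{\pi}=2,\qquad D\ge\frac{18\pi^{3/2}}{\Gamma(1/6)^3}=0.581\ldots
\]
By (\ref{mom}), $b\ge2p(p-1)$, and (d) follows.

By (\ref{ric}), the function $(2px^2-|\dot\zeta|^2)/n^2$ has dot derivative $-2x^2h/n^2\le0$. It tends to $0$ at infinity, because $n\sim x$, $p\to\frac12$ and $b\to0$. Hence it is nonnegative. Consequently
\[
\Im(\ddot\zeta/\dot\zeta)=2n\big(2px^2/|\dot\zeta|^2-1\big)\ge0,
\]
and $\tau=\cot\arg\dot\zeta$ is nonincreasing. This proves (c).

The first two assertions of (e) both say that $e:=2p^2-b\ge0$ on $(0,\nu]$. By Lemma \ref{ray}, $e_*=3p_*^2-n_*^2\ge0$. It therefore suffices to show that $\dot e<0$ at any zero of $e$ in $(0,\nu]$. At such a point, (\ref{ric}) gives
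\[
\dot e=2x^2-4p(3p^2+n^2),\qquad3p^2=n^2+\nu^2-x^2 .
\]
By (b), $\nu^2-x^2\ge(n_*^2-n^2)/D_*$. Since $D_*>\frac12$, we obtain
\[
3p^2+n^2>n_*^2/D_*=\nu^2/(2p_*)\ge x^2/(2p),
\]
as required.

Finally let $p_0=(2\nu^2)^{1/3}$. Then $p_0^3=4p_*n_*^2/D_*\le12p_*^3/0.58<(\frac{11}4p_*)^3$. On the part of $(0,\nu]$ where $p\le p_0$, we have $p^2n\le p_0p_*n_*$. On the initial interval where $p>p_0$, (c) gives $b\le p^2$, so $p^2n$ is nondecreasing there. The last assertion follows.
\end{proof}

\begin{lem}\label{two}
Let $\nu>3/2$ and $0<x_1<x_2$. Put $p_i=p(x_i)$, $n_i=n(x_i)$ and
\[
T=-p_2-2\,\frac{p_2n_2-p_1n_1}{n_2-n_1}=\frac{2p_1n_1-(3n_2-n_1)p_2}{n_2-n_1}.
\]
Then $T\le p_1-2$. If $x_1\le\nu$, then also $T\le(n_1/n_*)(p_*-2)_+$.
\end{lem}

\begin{proof}
With $v=n_2/n_1>1$, Lemma \ref{one}(b) gives $p_2\ge\frac12+(p_1-\frac12)/v^2$. Therefore
\[
T\le(p_1-\tfrac12)\frac{2v-1}{v^2}-\tfrac32\le p_1-2 .
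\]

Let $x_1\le\nu$. If $x_2\le\nu$, then $T<0$ by Lemma \ref{one}(e). Otherwise put $y=n_1/n_*\le1$ and $z=n_2/n_*>1$. By Lemma \ref{one}(e), $p_1y\le\omega p_*$ with $\omega=\min(1,\sqrt{11y/4})$. So it suffices to prove
\begin{equation}\label{goal}
(3z-y)p_2+y(z-y)(p_*-2)_+-2\omega p_*\ge0 .
\end{equation}
For $x\ge\nu$ we have $dp/dn=-\tau\ge-\tau_*\ge-p_*/n_*$, whence $p_2\ge(2-z)p_*$. For $z\le4/3$ this proves (\ref{goal}), because $(3z-1)(2-z)\ge2$.

For $z\ge4/3$, we use the same bound at the point where $n=\frac43n_*$, and then Lemma \ref{one}(b). This gives
\[
p_2\ge\frac{32}{27z^2}\,p_*+\frac12-\frac8{9z^2}.
\]
After this substitution, the left side of (\ref{goal}) is a piecewise affine function of $p_*$, with one break at $2$. It is nonnegative at $p_*=0$. At $p_*=2$ it is at least
\[
(3z-1)\Big(\frac12+\frac{40}{27z^2}\Big)-4,
\]
which vanishes at $z=4/3$ and increases with $z$, since $(3z-2)/z^3\le1$. It remains to check that the slope for $p_*>2$ is nonnegative, that is
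\[
\Sigma(y,z):=\frac{32(3z-y)}{27z^2}+y(z-y)\ge2\omega .
\]
Suppose first that $y\le4/11$. If $z\ge6y$, the product of the two terms of $\Sigma$ is at least $\frac{32}{27}\cdot\frac{17}6\cdot\frac56\,y>\frac{11}4y$, and the arithmetic--geometric mean inequality applies. If $4/3\le z\le6y$, then $z\le24/11$ and $\partial_z\Sigma\le y-2/z^2<0$, so that $\Sigma(y,z)\ge\Sigma(y,6y)$.

For $4/11\le y\le1$ we have $\omega=1$. As $\Sigma$ is concave in $y$, only the endpoint $y=1$ is left. There $\Sigma(1,z)$ increases for $z\ge4/3$, and $\Sigma(1,4/3)=7/3$.
\end{proof}

\begin{lem}\label{short}
If $\nu>3/2$ and $0<c<1$, then $k_\nu^c\in\M_{2\nu^2+4\nu}$.
\end{lem}

\begin{proof}
Let $N=\lceil\kappa\rceil$ and $S(u)=(k_\nu(u)^c/k_\nu(cu))^{1/N}$. This function is holomorphic in $\Re u>0$, continuous up to the boundary, and decays like a negative power of $|u|$. By Cauchy's formula,
\[
S(u)=\frac2\pi\int_0^\infty\frac{x\beta(x)}{u^2+x^2}\,dx,\qquad\beta(x)=|S(-ix)|\sin\Delta(x),
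\]
where now $N\Delta=c\phi(x)-\phi(cx)$. We have $N\dot\Delta=n(x)\,[c-n(cx)/n(x)]$. By Lemma \ref{one}(a), the bracket is positive and decreasing, and so is $x^{-2\nu}n(x)$. Hence $0<\dot\Delta\le2\nu\Delta$. Also $\Delta\le(1-c)\pi\kappa/(2N)<\pi/2$. The dot derivative of $\log|S(-ix)|$ is
\[
\big[c(\nu-p(x))-(\nu-p(cx))\big]/N\le1 .
\]
It follows that $x^{1-\theta}\beta(x)$ decreases to $0$ for $\theta=2\nu+2$. So $S$ is a positive mixture of the functions
\[
\int_0^y\frac{x^\theta\,dx}{u^2+x^2}=\int_0^\infty u^\theta K_\theta(ru)\Big(\int_0^{ry}J_\theta(x)\,dx\Big)dr,\qquad y>0 .
\]
The inner integral is nonnegative, because $J_\theta\,dx=(xM_\theta/n_\theta)\sin\phi_\theta\,d\phi_\theta$ and $xM_\theta/n_\theta$ decreases by Lemma \ref{one}(a). Thus $S\in\M_{2\nu+2}$. By Lemma \ref{prod}, the product $k_\nu(cu)S^N=k_\nu^c$ belongs to the cone of index $\nu+N(2\nu+\frac32)\le2\nu^2+4\nu$.
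\end{proof}

\section{Conclusion}

Cufaro Petroni's expectation that the Student t-process is a mixture of Student t-distributions at all times is correct, provided that the scale is randomized. Outside the Cauchy case, the scale must be unbounded at non-integer times. From time $2$ on, $cf$ degrees of freedom always suffice, and this threshold cannot be lowered uniformly in $f$. From time $4$ on, the least number is $\max\{f,1+c(f-1)\}$. A linear change of variables transfers all these statements to Student t-vectors with an arbitrary positive definite scale matrix.

We have not determined $\theta^*$ exactly when $f>3$ and $c<4$ is not an integer. For $2<c<4$ it lies in $[\theta_c,\theta_c+1)$, and we expect it to equal $\theta_c$. For $c<2$, $c\ne1$, our bounds place it between $(2-o(1))\nu$ and $2\nu^2+5\nu$.

\end{document}
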